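# A Short Proof of the Parameterized and Streaming Bounds for Euclidean Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center asks for centers that cover $n$ points with the least possible radius while respecting a quota for each of $m$ groups. For Euclidean inputs, Lin, Jia, Guo and Chen recently presented a $(1+\sqrt3)$-approximation with a stated runtime of $O((2m)^k\,mnk^2\log n)$. We give a shorter proof with a faster algorithm: take the first $2k$ points of a farthest-first traversal and cover those points optimally. This takes $O(4^k nk^2)$ time for any number of groups. It needs no guess of the optimal radius, no summary of each group and no binomial estimate. Taking more points brings the ratio down to $1+\sqrt2+\epsilon$. The same packing inequality gives short proofs of their one-pass ratios: $1+2\sqrt3+\epsilon$ and $1+2\sqrt2+\epsilon$ in parameterized time, and $3+\sqrt3+\epsilon$ and $4.42$ in polynomial time.

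## 1 Introduction

Summarizing a dataset by a few of its own points is a common task in machine learning, and $k$-center clustering is a standard model for it. When the data fall into demographic groups, one may also wish to limit the number of representatives taken from each group. This leads to the fair $k$-center problem.

The main theorem of Lin et al. [2026, Thm. 2] states that Euclidean fair $k$-center has a $(1+\sqrt3)$-approximation running in time $O(2^{k(1+\log m)}\cdot mnk^2\log n)$. Their proof thins out the *possible centers*. It searches for the optimal radius, keeps up to $2k$ separated points from each group, and enumerates center sets among these $2mk$ points. The enumeration is bounded with Stirling's formula, in a calculation that loses an exponential factor (Appendix C).

We thin out the *points to be covered* instead. The group of a point is irrelevant to how it is covered, so one set of $2k$ points serves for all groups. This set has only $4^k$ subsets, and a single recurrence covers it optimally.

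### 1.1 Related Work

**Fair $k$-Center in General Metrics.** Kleindessner et al. [2019] introduced the problem for data summarization. Jones et al. [2020] obtained ratio $3$ by combining the farthest-first traversal of Gonzalez [1985] with a matching. No smaller constant is achievable in polynomial time unless P = NP [Thejaswi, 2026].

**Euclidean and Parameterized Algorithms.** The closest precursor of our proof is the $(1+\sqrt3)$-approximation of Nagarajan et al. [2020] for Euclidean $k$-supplier. They keep a $\sqrt3$-separated set of clients and cover it exactly by an edge cover. With group quotas, that problem becomes NP-hard to approximate within $3-\epsilon$ [Lee et al., 2021]. We keep their reduction and replace the edge cover by the textbook subset recurrence for set cover [Cygan et al., 2015, Sec. 6.1]. Running a greedy traversal beyond $k$ steps is a known way to build coresets in doubling metrics; see, for example, Ding et al. [2019]. Our packing inequality is the classical simplex bound [Rankin, 1955].

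**Streaming Algorithms.** Kale [2019] gave one-pass algorithms and a space lower bound for matroid center, a generalization of our problem. Guo et al. [2026] reached ratio $5+\epsilon$ for fair $k$-center by storing a separated set for each group. Lin et al. [2026] lowered the separation threshold in Euclidean space, and finished by enumeration or by a maximum flow.

### 1.2 Our Contribution

Write $\lambda_h=\sqrt{2+2/h}$ for an integer $h\ge1$. Thus $\lambda_1=2$, $\lambda_2=\sqrt3$ and $\lambda_h\le\sqrt2+1/(\sqrt2\,h)$. Our results are as follows.

- **A shorter proof of the main theorem.** We obtain ratio $1+\lambda_h$ in time $O(2^{hk}hnk^2)$, and in particular ratio $1+\sqrt3$ in time $O(4^knk^2)$. The whole proof consists of Lemmas 1–3 and one triangle inequality (Theorem 1).
- **One analysis for all four streaming ratios.** We obtain ratio $1+2\lambda_h+\epsilon$ in parameterized time (Theorem 2) and $3+\lambda_h+\epsilon$ in polynomial time (Theorem 3). The streaming stage follows Lin et al. Our changes are to reuse the offline recurrence and to replace their flow network by a bipartite matching.

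For completeness, Appendix B also proves their runtime bound for ratio $1+\sqrt2+\epsilon$. The paper is theoretical and contains no experiments.

## 2 Preliminary

### 2.1 Problem Statement

Let $S$ be a set of $n$ distinct points in a Euclidean space of any dimension, partitioned into nonempty groups $S_1,\dots,S_m$. Group $l$ has an integer quota $k_l\ge0$, and $k=\sum_l k_l\ge1$. A set $C\subseteq S$ is *fair* if $|C\cap S_l|\le k_l$ for all $l$. Put
$$\operatorname{cost}(X,C)=\max_{x\in X}d(x,C),$$
with $d(x,\emptyset)=\infty$ and $\operatorname{cost}(\emptyset,C)=0$. Fix a fair set $C^*$ that minimizes $\operatorname{cost}(S,\cdot)$, and let $r^*$ be its cost. The *aspect ratio* $\alpha$ is the largest distance in $S$ divided by the smallest positive one.

We represent the quotas by $k$ *slots*. Slot $j$ belongs to a group $g(j)$, and group $l$ owns $k_l$ slots. The fair sets are exactly the sets obtained when each slot chooses at most one point of its group. Two slots may choose the same point.

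Evaluating a distance counts as one step, as in Lin et al. So do a table look-up and a bitwise operation on a table index.

### 2.2 Separated Points in Euclidean Space

The following lemma is our only use of Euclidean geometry.

**Lemma 1.** *Among any $hk+1$ points of $S$, some two are at distance at most $\lambda_hr^*$.*

*Proof.* Some $h+1$ of the points lie within $r^*$ of the same $c\in C^*$. Write them as $c+u_0,\dots,c+u_h$. Then
$$\sum_{i<j}\|u_i-u_j\|^2=(h+1)\sum_i\|u_i\|^2-\Big\|\sum_iu_i\Big\|^2\le(h+1)^2(r^*)^2 .$$
The left side has $h(h+1)/2$ terms, so one of them is at most $(2+2/h)(r^*)^2$. ∎

The *farthest-first traversal* of a nonempty set $T\subseteq S$ starts at any point of $T$ and repeatedly adds a point of $T$ farthest from those already chosen. Let $\mathrm{FF}_h(T)$ consist of its first $hk$ points, or of all of $T$ if $|T|<hk$. Maintaining each point's distance to the chosen set computes it in $O(hk|T|)$ time.

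**Lemma 2.** *Every point of $T$ is within $\lambda_hr^*$ of $\mathrm{FF}_h(T)$.*

*Proof.* Suppose that $x\in T$ is farther away. Then $x$ was available at every step, so $hk$ points were chosen, each more than $\lambda_hr^*$ from its predecessors. These points and $x$ contradict Lemma 1. ∎

## 3 Parameterized Algorithms for Euclidean Fair $k$-Center

We first show that a small set can be covered optimally, which gives the main theorem at once. We then apply the same routine to a summary of a stream.

### 3.1 The Offline Algorithm

**Lemma 3.** *Given nonempty sets $P,F\subseteq S$, a fair set $C\subseteq F$ minimizing $\operatorname{cost}(P,C)$ can be found in time $O(2^{|P|}\,|P|\,|F|\,k)$.*

*Proof.* For $X\subseteq P$, let $f_j(X)$ be the least cost of covering $X$ when only slots $1,\dots,j$ may choose points, and only from $F$. Thus $f_0(\emptyset)=0$, and $f_0(X)=\infty$ for all other $X$. Let $B(c,p)=\{q\in P:d(c,q)\le d(c,p)\}$. Then
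$$f_j(X)=\min\Big\{f_{j-1}(X),\ \min_{\substack{c\in F\cap S_{g(j)}\\ p\in P}}\max\big\{d(c,p),\ f_{j-1}(X\setminus B(c,p))\big\}\Big\}.$$

To see "$\le$", leave slot $j$ empty or let it choose $c$. To see "$\ge$", take an optimal choice for $X$ and assign each point of $X$ to a slot holding a nearest center. If slot $j$ receives no point, use the first term. Otherwise let $c$ be its center and $p$ the farthest point it receives. Then $d(c,p)\le f_j(X)$, and the earlier slots cover $X\setminus B(c,p)$ within radius $f_j(X)$.

Precompute the sets $B(c,p)$ as bit vectors in $O(|F||P|^2)$ time. The table has $O(k2^{|P|})$ entries, each taking $O(|F||P|)$ steps. Tracing back from $f_k(P)$ gives $C$. ∎

The algorithm has two stages.

1. Compute $P=\mathrm{FF}_h(S)$, ignoring the groups.
2. Return a fair set $C\subseteq S$ minimizing $\operatorname{cost}(P,C)$.

**Theorem 1.** *The algorithm has ratio $1+\lambda_h$ and runtime $O(2^{hk}hnk^2)$. In particular, Euclidean fair $k$-center has a $(1+\sqrt3)$-approximation with runtime $O(4^knk^2)$.*

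*Proof.* Since $C^*$ is fair, $\operatorname{cost}(P,C)\le\operatorname{cost}(P,C^*)\le r^*$. By Lemma 2, every point of $S$ is within $\lambda_hr^*$ of $P$, and hence within $(1+\lambda_h)r^*$ of $C$. The runtime follows from Lemma 3 with $F=S$ and $|P|\le hk$. ∎

This implies the main theorem of Lin et al. for every $m$. If $m\ge2$, then $4^k\le(2m)^k=2^{k(1+\log m)}$. If $m=1$, then $\mathrm{FF}_1(S)$ is itself fair, and Lemma 2 gives ratio $2$ in $O(nk)$ time. Taking $h=\lceil1/(\sqrt2\,\epsilon)\rceil$ in Theorem 1 gives ratio $1+\sqrt2+\epsilon$.

### 3.2 The Algorithm in a Single Pass

In a stream we cannot return to $S$ to choose centers, so we also store candidates from each group. Fix $h$, a second parameter $a\in\{1,h\}$, and a guess $r$ for $r^*$. A *run* has two stages.

1. **Streaming stage.** Start with empty sets $\Gamma,\Gamma_1,\dots,\Gamma_m$. When $x\in S_l$ arrives, add it to $\Gamma$ if $d(x,\Gamma)>\lambda_ar$, and add it to $\Gamma_l$ if $d(x,\Gamma_l)>\lambda_hr$. Give up if $|\Gamma|>ak$ or $|\Gamma_l|>hk$.
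2. **Post-streaming stage.** Look for a fair subset $C$ of $F=\bigcup_l\Gamma_l$ with $\operatorname{cost}(\Gamma,C)\le(1+\lambda_h)r$. The run *succeeds* if it finds one.

A run stores $O(hmk)$ points.

**Lemma 4.**

1. *A successful run has $\operatorname{cost}(S,C)\le(1+\lambda_a+\lambda_h)r$.*
2. *If $r\ge r^*$, the run does not give up. Moreover, each $c\in C^*$ has a substitute $c'\in F$ in its own group such that $d(x,c')\le(1+\lambda_h)r$ whenever $d(x,c)\le r^*$.*

*Proof.* For (1), every point of $S$ is within $\lambda_ar$ of $\Gamma$. For (2), the points of $\Gamma$ are pairwise more than $\lambda_ar^*$ apart, and those of $\Gamma_l$ are pairwise more than $\lambda_hr^*$ apart. By Lemma 1, neither size limit is exceeded. Finally, each $c\in C^*\cap S_l$ is within $\lambda_hr$ of some $c'\in\Gamma_l$, and the triangle inequality applies. ∎

If $r^*$ is given, a single run suffices. Otherwise, for $0<\epsilon\le1$, we use $O(\log_{1+\epsilon}(2\alpha))$ guesses in parallel and keep the smallest successful one. This standard step adds $\epsilon$ to the ratio, and Appendix A gives the details.

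**Theorem 2.** *There is a one-pass algorithm with ratio $1+2\lambda_h+\epsilon$ that stores $O(hmk\log_{1+\epsilon}(2\alpha))$ points. Its post-streaming stage takes $O(2^{hk}h^2mk^3)$ time per guess.*

*Proof.* Take $a=h$, and carry out the second stage by Lemma 3 with $P=\Gamma$. If $r\ge r^*$, the substitutes of Lemma 4(2) form a fair subset of $F$ with cost at most $(1+\lambda_h)r$, so the run succeeds. Lemma 4(1) gives the ratio. ∎

The choice $h=2$ gives ratio $1+2\sqrt3+\epsilon$. The choice $h=\lceil3/\epsilon\rceil$, with $\epsilon/2$ in place of $\epsilon$, gives $1+2\sqrt2+\epsilon$.

## 4 A Single Pass in Polynomial Runtime

With $a=1$, no optimal center serves two points of $\Gamma$. The second stage then becomes a matching problem, as in Jones et al. [2020].

**Theorem 3.** *There is a polynomial-time one-pass algorithm with ratio $3+\lambda_h+\epsilon$ that stores $O(hmk\log_{1+\epsilon}(2\alpha))$ points. If $r^*$ is given, the ratio is $3+\lambda_h$ and $O(hmk)$ points suffice.*

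*Proof.* Take $a=1$. Join $p\in\Gamma$ to slot $j$ if some point of $\Gamma_{g(j)}$ lies within $(1+\lambda_h)r$ of $p$, and compute a maximum matching in this bipartite graph. If it matches all of $\Gamma$, let each matched slot choose such a point. The run then succeeds, with cost at most $(3+\lambda_h)r$ by Lemma 4(1).

Now let $r\ge r^*$. Place the centers of $C^*$ in distinct slots of their groups, and send each $p\in\Gamma$ to the slot of a nearest optimal center. By Lemma 4(2), this pair is an edge. The points of $\Gamma$ are pairwise more than $2r^*$ apart, so their slots are distinct. Hence all of $\Gamma$ can be matched. ∎

The choice $h=2$ gives ratio $3+\sqrt3+\epsilon$. Since $\lambda_{122}<1.42$, the choice $h=122$ with a small enough $\epsilon$ gives ratio $4.42$.

## 5 Conclusion

The ratio $1+\sqrt3$ for Euclidean fair $k$-center follows from covering $2k$ farthest-first points optimally. This removes the search for the radius and the work on separate groups, and it gives a runtime independent of $m$. Summaries of the groups become necessary in a stream. There, one packing inequality supports both the parameterized and the polynomial-time guarantees.

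## Appendix A: Streaming with Unknown $r^*$

Put $\rho=1+\lambda_a+\lambda_h\le5$. In Theorems 2 and 3, every run with $r\ge r^*$ succeeds, and every successful run has cost at most $\rho r$.

Buffer the first $k+1$ points. If the stream ends sooner, try $0$ and all pairwise distances as guesses, in increasing order; one of them is $r^*$. Otherwise let $r_0$ be half the least distance in the buffer, so that $r_0\le r^*$ by Lemma 1. Feed the whole stream to the runs with guesses $r_i=r_0(1+\epsilon/5)^i$, $i\ge0$, and return the first success in increasing order of $i$. The least guess $r_i\ge r^*$ is at most $(1+\epsilon/5)r^*$, so the cost is at most $(\rho+\epsilon)r^*$.

Only finitely many runs need to be stored. Let $D$ be twice the largest distance from the first point to any point read so far. All runs with $r_i\ge D$ are in the same state: $\Gamma$ holds the first point, and $\Gamma_l$ holds the first point of group $l$, if one has arrived. Keep one copy of this state. When an arrival increases $D$, give each guess newly below $D$ its own copy before processing the point. At the end, $r^*\le D\le4\alpha r_0$, so $O(\log_{1+\epsilon}(2\alpha))$ runs are stored and examined.

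## Appendix B: Another Runtime for Ratio $1+\sqrt2+\epsilon$

Theorem 1 reaches this ratio in time $2^{O(k/\epsilon)}n$. For small $\epsilon$, Lin et al. state the incomparable bound $O((2m/\epsilon)^k(m/\epsilon)\,nk^2\log n)$. It follows from their enumeration, with Lemma 2 replacing the search for $r^*$.

**Theorem 4.** *For $0<\epsilon\le1/40$, ratio $1+\sqrt2+\epsilon$ is achievable in time $O((2m/\epsilon)^k\,nk)$.*

*Proof.* Take $h=\lceil1/(\sqrt2\,\epsilon)\rceil$, so that $\lambda_h\le\sqrt2+\epsilon$ and $eh\le e/(\sqrt2\,\epsilon)+e\le2/\epsilon$. Return the best fair subset of $F=\bigcup_l\mathrm{FF}_h(S_l)$. By Lemma 2, each optimal center is within $\lambda_hr^*$ of a point of $F$ in its own group. Hence some fair subset of $F$ has cost at most $(1+\lambda_h)r^*$. There are at most $\sum_{i\le k}\binom{hmk}{i}\le(ehm)^k$ subsets to try, each in $O(nk)$ time. ∎

## Appendix C: Comparison with the Earlier Statements

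None of our proofs depends on this appendix.

**The enumeration bound.** Lin et al. [2026, Lem. 3] assert that $\binom{2mk}{k}=O((2m)^kmk)$. For $m=2$, however, $\binom{4k}{k}=\Theta((256/27)^k/\sqrt k)$, which is not $O(4^kk)$. Their count therefore gives $(2em)^k$ in place of $(2m)^k$. Theorem 1 shows that the runtime they state is nevertheless attainable.

**The flow network.** In the network described in the text of their Section 4, each stored candidate carries at most one unit of flow. This can reject the correct radius. On the line, take $k_1=2$ and $k_2=1$. Let $-2,2,100$ arrive from group 2, followed by $0,-1,1$ from group 1. Then $r^*=1$, $\Gamma=\{-2,2,100\}$ and $\Gamma_1=\{0\}$, so the flow is at most $2<|\Gamma|$. Our matching succeeds because two slots may share the point $0$.

**The memory bound.** Lin et al. write $O(k\log\alpha)$, counting the guesses as $\log\alpha$ and omitting the factor $m$. Their algorithms, like ours, store $m$ sets of up to $hk$ points per guess. The following adaptation of Kale [2019, Thm. 1] shows that the factor $m$ cannot be dropped for deterministic constant-ratio algorithms that output only stored points.

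Give groups $1,\dots,t$ quota $1$ and group $t+1$ quota $t-1$. Fix a large constant $L$, and call $[iL,iL+1]$ *site* $i$. For all $i,l\in\{1,\dots,t\}$, stream the point $iL+l/t$ in group $l$. Suppose that the algorithm has discarded one of these points, with indices $(i,l)$. Continue the stream with:

- the point $i'L$ in group $t+1$, for each $i'\in\{1,\dots,t\}\setminus\{i\}$;
- the point $(t+l')L$ in group $l'$, for each $l'\in\{1,\dots,t\}\setminus\{l\}$.

The new points together with the discarded one form a fair set of cost at most $1$. Any fair set of cost below $L-1$ has a center in every occupied site. The new sites exhaust the groups $l'\ne l$ among $1,\dots,t$, so site $i$ must use the discarded point. Thus a ratio below $L-1$ requires storing all $t^2=\Omega(mk)$ points, whereas $k\log\alpha=O(k\log k)$ on these instances.
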